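# On the Coincidence of Wasserstein and Max-Sliced Wasserstein Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Li and Mao showed that, under affine decision rules, Wasserstein distributionally robust optimization (DRO) and max-sliced Wasserstein DRO have the same worst-case risk for every decision criterion. We ask which other decision rules have this property. Among locally Lipschitz rules, the answer is the same for every order $p\in[1,\infty]$: only the functions of a single linear index, even if the radius may be enlarged by a constant factor. For every other rule, matching a max-sliced ball of radius $\varepsilon$ requires a Wasserstein radius of order at least $\varepsilon^{1/p}$ when $p>1$, and at least $\varepsilon\log(1/\varepsilon)/\log\log(1/\varepsilon)$ when $p=1$. Both bounds are optimal up to logarithmic factors. For regression with any non-affine predictor, we improve the second bound to $\varepsilon\log^{2-o(1)}(1/\varepsilon)$, and the exponent $2$ is sharp. We also find the order of the matching radius for two-stage linear programs with $p=1$, where the two models differ by a power of a logarithm, and for quadratic rules, where the difference suffers from the curse of dimensionality.

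**Key-words:** distributionally robust optimization, max-sliced Wasserstein distance, nonlinear decision rules, rigidity

## 1 Introduction

A distributionally robust decision maker evaluates a decision rule $f:\mathbb R^n\to\mathbb R$ through the worst-case risk
$$\sup_{F\in\mathcal B}\rho^F(f(\mathbf X)),\tag{1}$$
where $\rho$ is a decision criterion and $\mathcal B$ is a set of candidate distributions for $\mathbf X$. Two choices of $\mathcal B$ are the Wasserstein ball, which limits the cost of transporting $\mathbf X$, and the much larger max-sliced ball, which limits that cost separately for each linear projection of $\mathbf X$.

Wu, Li and Mao (2022) discovered that the two choices give the same value of (1), for every $\rho$, when $f$ is affine. This lets the smaller ball inherit the fast statistical rates of the larger one. For regression, two-stage and quadratic rules they use a different argument, remarking that the identity is lost in general.

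This leaves open whether the identity survives for some nonlinear rules, perhaps at the price of a constant factor in the radius. We show that it survives only for *single-index* rules, those of the form $f(x)=g(\beta^\top x)$. We then measure how much is lost for the three families above.

### Related Work

*From the perspective of projection sets.* Max-sliced DRO is due to Montiel Olea et al. (2022). Images of ordinary Wasserstein balls under nonlinear maps are studied by Aolaritei et al. (2022) and by Tam and Pesenti (2025). The latter find nonlinear maps for which the image is exactly a one-dimensional ball. Our question concerns the image of the max-sliced ball.

*From the perspective of comparing the two distances.* On a ball in $\mathbb R^n$, Bobkov and Götze (2024) proved $W_1\le C(W_1^{\rm ms})^{2/(n+2)}$. Niles-Weed and Shkrob (2026) showed that this exponent is optimal, and Zighem (2026) found the optimal exponent $1/\max\{p,(n+2)/2\}$ for every finite $p$. Earlier, Zaitsev (1994) constructed distributions that are far apart although all their projections are close in total variation.

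These lower bounds may choose the test function. Ours must work for a prescribed rule, whose level sets may be flat, curved or irregular. For $p>1$ and for quadratic rules we use two devices that also appear in Zighem (2026): an atom hidden behind a density, and an oscillating perturbation. The case $p=1$ needs a different construction.

*From the perspective of harmonic analysis.* Our main theorem is an analogue of the theorem of Beurling and Helson (1953) that only affine changes of variable preserve absolutely convergent Fourier series. The logarithmic bounds parallel Kahane's conjectured strengthening of that theorem (see Konyagin and Shkredov 2015). Ongie et al. (2020) give related obstructions to writing piecewise affine functions as superpositions of single-index functions. Our proofs do not use these results.

### Recap of Contributions and Implications

1. We characterize the locally Lipschitz rules for which the two models coincide (Theorem 1), and the feature maps that preserve the max-sliced distance up to a constant (Corollary 1).
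2. We prove that every other rule incurs a definite loss (Theorem 2), and find the smallest possible power of the logarithm for regression (Theorem 3).
3. We obtain matching upper and lower bounds for max-affine and quadratic rules (Theorems 4 and 5). For $p=1$, both improve on the optimal comparison of the two distances by a power of the radius.

## 2 Wasserstein and Max-Sliced Wasserstein Models

Fix a norm $\|\cdot\|$ on $\mathbb R^n$ with dual norm $\|\cdot\|_*$, and an order $p\in[1,\infty]$. Write $f_\#F$ for the law of $f(\mathbf X)$ when $\mathbf X\sim F$, and $\beta_\#F$ for the law of $\beta^\top\mathbf X$. Let $W_p$ be the type-$p$ Wasserstein distance and
$$W_p^{\rm ms}(F,G)=\sup_{\|\beta\|_*=1}W_p(\beta_\#F,\beta_\#G).$$
The corresponding closed balls satisfy $\mathcal B_p(G,\varepsilon)\subseteq\mathcal B_p^{\rm ms}(G,\varepsilon)$. A *criterion* $\rho$ is any real function of the law of its argument. Proposition 1 of Wu, Li and Mao (2022), with constant label, gives
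$$\{\beta_\#F:F\in\mathcal B_p(G,\varepsilon)\}=\{\beta_\#F:F\in\mathcal B^{\rm ms}_p(G,\varepsilon)\}\tag{2}$$
for all $\beta$, all $\varepsilon\ge0$ and all $G$ with finite $p$th moment (bounded support if $p=\infty$).

Let $\mathcal M_R$ be the set of distributions on $B_R=\{x:\|x\|\le R\}$. The *matching radius* $r_p(\varepsilon)$ of a rule $f$ is the infimum of all $r$ such that
$$\sup_{F\in\mathcal B_p^{\rm ms}(G,\varepsilon)\cap\mathcal M_R}\rho^F(f(\mathbf X))\le\sup_{F\in\mathcal B_p(G,r)}\rho^F(f(\mathbf X))\quad\text{for all }G\in\mathcal M_R\text{ and all }\rho.\tag{3}$$
We study it through the modulus
$$\omega_p(\varepsilon)=\sup\{W_p(f_\#F,f_\#G):F,G\in\mathcal M_R,\ W_p^{\rm ms}(F,G)\le\varepsilon\}.$$

Throughout, $L=\log(1/\varepsilon)$, and estimates are stated for all sufficiently small $\varepsilon$. Positive constants $c,C$ may depend on $f,p,R$ and the norm. The symbol $\asymp$ means equality up to such constants.

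**Proposition 1.** *If $f$ is locally Lipschitz, then $\omega_p\le Cr_p$. If, for some $H$,*
$$\operatorname{dist}(x,f^{-1}(s))\le H|f(x)-s|\quad\text{for all }x\in B_R,\ s\in f(B_R),\tag{4}$$
*then also $r_p\le H\omega_p$.*

## 3 An Impossibility Theorem

**Theorem 1.** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and $p\in[1,\infty]$. The following statements are equivalent.*

*(i) For every center $G$, radius $\varepsilon$ and criterion $\rho$, the value (1) is the same for $\mathcal B_p(G,\varepsilon)$ and $\mathcal B_p^{\rm ms}(G,\varepsilon)$.*

*(ii) For every $R$, we have $\liminf_{\varepsilon\downarrow0}r_p(\varepsilon)/\varepsilon<\infty$.*

*(iii) The rule $f$ is single-index.*

The substance is the implication (ii) $\Rightarrow$ (iii). It has the following quantitative form, which needs only continuity.

**Theorem 2.** *Let $f$ be continuous and not single-index. For all large $R$,*
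$$\omega_p(\varepsilon)\ge c\,\varepsilon^{1/p}\quad(1<p\le\infty),\qquad \omega_1(\varepsilon)\ge c\,\varepsilon\,\frac{L}{\log L}.$$

For $p=\infty$, the modulus does not even tend to zero.

The proof starts from a point through which $f$ is constant on no line. For $p>1$, this lets us hide an atom from every projection. For $p=1$, we move mass between neighboring level sets with random signs. If the level sets are curved, the moves cancel in every projection. If they are flat, we add an opposite move further along the flat direction, where $f$ takes other values. Such a pair is visible only from a narrow range of angles, determined by the length of the move. Using many lengths makes the total small in every direction.

Theorem 2 also limits the feature maps that can be applied to the data.

**Corollary 1.** *Let $p\in[1,\infty]$. A Borel map $\Phi:\mathbb R^n\to\mathbb R^m$ satisfies*
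$$W_p^{\rm ms}(\Phi_\#F,\Phi_\#G)\le CW_p^{\rm ms}(F,G)$$
*for some $C$ and all boundedly supported $F,G$ if and only if $\Phi$ is affine or $\Phi(x)=\Gamma(\beta^\top x)$ for a Lipschitz curve $\Gamma$.*

## 4 Beyond Single-Index Decision Rules

We now treat the three families in Section 6 of Wu, Li and Mao (2022).

### 4.1 The case of regression

**Theorem 3.** *Let $f(x)=x_1-g(x_2,\dots,x_n)$, where $g$ is locally Lipschitz and not affine. For all large $R$,*
$$r_1(\varepsilon)\ge c\,\varepsilon\Big(\frac{L}{\log L}\Big)^2.$$

The exponent $2$ cannot be raised: by Theorem 4, the rule $x_1+|x_2|$ has $r_1(\varepsilon)\asymp\varepsilon L^2$.

### 4.2 The case of piecewise affine functions

Let $\ell_k(x)=a_k^\top x+b_k$ for $k\le K$, and let $d$ be the rank of $\{a_1,\dots,a_K\}$. Consider $f=\max_i\min_{k\in J_i}\ell_k$. Every continuous piecewise affine function has this form (Ovchinnikov 2002), so ReLU networks are included. Recourse functions of two-stage linear programs with right-hand-side uncertainty have the form $\max_k\ell_k$.

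**Theorem 4.** *(i) Let $S=\max_k(R\|a_k\|_*+|b_k|)$. For $\varepsilon\le R/(2K)$,*
$$\omega_1(\varepsilon)\le C_K\,S\,\frac{\varepsilon}{R}\,\log^{2\lfloor d/2\rfloor}\frac R\varepsilon,$$
*where $C_K$ depends only on $K$.*

*(ii) If $f=\max_k\ell_k$ with all $a_k\ne0$, then for all large $R$,*
$$r_1(\varepsilon)\asymp\omega_1(\varepsilon)\asymp\varepsilon L^{2\lfloor d/2\rfloor},\qquad r_p(\varepsilon)\le C\big(\varepsilon L^{2\lfloor d/2\rfloor}\big)^{1/p}\quad(p<\infty).$$

Thus Theorem 2 is optimal up to logarithmic factors. The exponent moves in steps of two: the maximum of three coordinates costs $L^2$, as does the maximum of two, while the maximum of four costs $L^4$.

### 4.3 The case of quadratic functions

**Theorem 5.** *Let $f(x)=x^\top\Sigma x+a^\top x+b$ with $\Sigma$ positive semi-definite and $d=\operatorname{rank}[\Sigma,a]\ge2$. Put $p_*=(d+1)/2$. For all large $R$ and $p\ne p_*$,*
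$$r_p(\varepsilon)\asymp\omega_p(\varepsilon)\asymp\varepsilon^{1/\max\{p,p_*\}}.$$
*For $p=p_*$, the lower bound holds as stated and the upper bound holds with an extra factor $L^{1/p}$.*

Taking $d=2$ shows that Theorem 2 is optimal up to a constant when $p>3/2$.

*Remark 1.* By Kantorovich duality, $\omega_1(\varepsilon)$ is the largest amount by which max-sliced DRO on $B_R$ can exceed the nominal value of $\mathbb E[\ell(f(\mathbf X))]$, over all centers and all 1-Lipschitz losses $\ell$. With $N$ samples and $\varepsilon\asymp N^{-1/2}$, this excess has order $N^{-1/2}\log^{2\lfloor d/2\rfloor}N$ for two-stage programs and $N^{-1/(d+1)}$ for quadratic rules. Comparing the two distances gives only the bound $N^{-1/(d+2)}$.

The lower bounds persist for $N$-point centers when $\varepsilon\ge CN^{-1/2}$. Indeed, Theorem 2.1 of Bobkov and Götze (2024) bounds the expected empirical $W_1^{\rm ms}$ error on a ball by $CN^{-1/2}$. Applied to $G$ and to $f_\#G$, it gives an empirical distribution $G_N$ with $W_1^{\rm ms}(G_N,G)+W_1(f_\#G_N,f_\#G)\le\varepsilon/2$.

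## 5 Conclusion

Among locally Lipschitz rules, the coincidence of Wasserstein and max-sliced Wasserstein DRO characterizes the single-index rules. Outside this class, the two models stay within logarithmic factors for piecewise affine rules of max type when $p=1$. They separate by a power of the radius for quadratic rules, and for all rules when $p>1$.

One gap remains. For a general rule and $p=1$, our lower bound on the loss is $L/\log L$, while the smallest loss we know is $L^2$. We have closed this gap, up to iterated logarithms, for regression and max-affine rules but not in general.

## Appendix A. Proofs of Section 2

**Proof of Proposition 1.** Taking $\rho$ to be the indicator of one law shows that (3) is equivalent to the following property: each $F$ on its left side admits $F'\in\mathcal B_p(G,r)$ with $f_\#F'=f_\#F$.

If $x\in B_R$ and $f(x')\in f(B_R)$, then $|f(x)-f(x')|\le C\|x-x'\|$. This follows from the Lipschitz bound on $B_{R+1}$ when $\|x-x'\|\le1$, and from boundedness of $f(B_R)$ otherwise. Hence $\omega_p\le Cr_p$.

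Conversely, couple $\mathbf X\sim G$ and $Z\sim f_\#F$ so that $(f(\mathbf X),Z)$ is optimal. Let $\mathbf X'$ be a measurably chosen nearest point to $\mathbf X$ in $f^{-1}(Z)$. By (4), its law $F'$ satisfies $W_p(F',G)\le HW_p(f_\#F,f_\#G)$. $\square$

A change of norm or of affine coordinates alters $W_p^{\rm ms}$ by a bounded factor. For distributions on an affine subspace, it can be computed within that subspace. Except in Theorem 4(i), we therefore use the Euclidean norm $|\cdot|$ and convenient coordinates, and we prove lower bounds on subspaces. Each construction lies in a fixed bounded set, which determines how large $R$ must be.

For a signed measure $\sigma$, let $|\sigma|$ denote its total variation norm. If $\sigma$ has compact support and total mass zero, put
$$\|\sigma\|_f=\int_{\mathbb R}|\sigma(f>t)|\,dt.$$
Write $\|\sigma\|_\theta$ when $f(x)=\theta^\top x$, and $\|\sigma\|_{\rm ms}=\sup_{|\theta|=1}\|\sigma\|_\theta$. Then $W_1(f_\#F,f_\#G)=\|F-G\|_f$.

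**Lemma 1.** *If such a $\sigma$ is supported in $B_R$, with $\|\sigma\|_{\rm ms}\le A$ and $|\sigma|\le A/\varepsilon$, then $\omega_1(\varepsilon)\ge\varepsilon\|\sigma\|_f/A$.*

*Proof.* Add the same point mass to the positive and negative parts of $\varepsilon\sigma/A$ to make them probability measures. $\square$

The next lemma is a case of Lemma 4.1 of Zighem (2026).

**Lemma 2.** *Suppose that two distribution functions $F,G$ on $\mathbb R$ agree outside an interval $J$ and differ by at most $a$. If both measures dominate $\kappa\,dt$ on the $a/\kappa$-neighborhood of $J$, then $W_\infty(F,G)\le a/\kappa$.*

*Proof.* For every $t$, we have $F(t)\le G(t+a/\kappa)$ and $G(t)\le F(t+a/\kappa)$. $\square$

We also use the inequality of McDiarmid (1989). If $U$ is a function of $b$ independent inputs, each of which can change it by at most $a$, then $\mathbb P(U>\mathbb EU+t)\le\exp(-2t^2/(ba^2))$.

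## Appendix B. Proofs of Section 3

**Lemma 3.** *If $f$ is single-index on every affine plane, then $f$ is single-index.*

*Proof.* We may choose the origin and a vector $e$ so that $g(t)=f(te)$ is not constant. For each $z\in e^\perp$, the hypothesis gives a number $a(z)$ with
$$f(te+sz)=g(t+sa(z))\quad\text{for all }s,t.$$
It is unique because $g$ is not constant. Hence $a(uz)=ua(z)$ for all real $u$.

For $y,z\in e^\perp$, the hypothesis on $y+\operatorname{span}(e,z)$ likewise gives $b$ with $g(t+a(y\pm z))=g(t+a(y)\pm b)$ for all $t$. So $\Delta=a(y+z)+a(y-z)-2a(y)$ is a period of $g$. Scaling $y$ and $z$ shows that every real multiple of $\Delta$ is a period, so $\Delta=0$. Thus $a$ is linear. $\square$

**Lemma 4.** *Let $f:\mathbb R^2\to\mathbb R$ be continuous and not single-index. There are $\eta,T>0$ and a disc $D$ with center $x_0$ such that:*

- *$f$ is constant on no neighborhood of $x_0$, and $|f-f(x_0)|<\eta$ on $D$;*
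- *for each direction $e$, there is $v(e)\in\mathbb Re$ with $|v(e)|\le T$ and $|f-f(x_0)|>\eta$ on $D+v(e)$.*

*Proof.* Let $Z$ be the set of points near which $f$ is not constant. It contains the boundary of each set $\{f>t\}$, so $f$ takes infinitely many values on $Z$.

Suppose that each point of $Z$ lies on a line on which $f$ is constant. Such lines with different values are disjoint, so all of them are parallel. Any line in this direction either meets $Z$, and is then one of them, or carries a locally constant restriction of $f$. In both cases $f$ is constant on it. So $f$ is single-index, a contradiction.

Hence some $x_0\in Z$ lies on no such line. For each unit vector $e$, choose $s$ with $f(x_0+se)\ne f(x_0)$. Then $|f(x+se')-f(x_0)|$ is bounded below for $(x,e')$ near $(x_0,e)$. A finite subcover of the circle gives $\eta$ and $T$, and it remains to take $D$ small. $\square$

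By Lemma 3, it suffices to prove Theorem 2 for $n=2$.

**Proof of Theorem 2 for $p>1$.** Let $2r$ be the radius of $D$, and let $Q$ be uniform on
$$\{x:|x-x_0|\le T+2r,\ |f(x)-f(x_0)|>\eta\}.$$
A line with direction $e$ that passes within $r$ of $x_0$ meets $D+v(e)$ in length at least $r$. So every projection of $Q$ has density at least some $\kappa>0$ within distance $r$ of the projection of $x_0$.

Choose $x_1$ with $|x_1-x_0|<r/2$ and $f(x_1)\ne f(x_0)$. With $m=\kappa\varepsilon/2$, put
$$G=(1-m)Q+m\delta_{x_0},\qquad F=(1-m)Q+m\delta_{x_1}.$$
Lemma 2 gives $W_\infty^{\rm ms}(F,G)\le\varepsilon$. The value $f(x_1)$ is at a fixed positive distance from the support of $f_\#G$. Hence $W_p(f_\#F,f_\#G)\ge cm^{1/p}$. $\square$

**Proof of Theorem 2 for $p=1$.** Since $f$ is not constant on $D$, we can choose affine coordinates $(y,t)$ and rescale $f$ so that $[0,1]^2\subset D$ and
$$f(y,0)<0,\qquad f(y,1)>1\qquad(0\le y\le1).$$
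By Lemma 4 and connectedness, on each translate $[0,1]^2+v(e)$ either $f<0$ throughout or $f>1$ throughout. For a level $s\in[0,1]$, let
$$\psi_s(y)=\min\{t\in[0,1]:f(y,t)=s\},\qquad z_s(y)=(y,\psi_s(y)).$$
The function $\psi_s(y)$ increases with $s$. Fix a large integer $M$ and set
$$q=M^4,\qquad b=32M^5,\qquad h_k=b^{-k}\quad(1\le k\le M).$$

**Step 1: Choosing points on the level sets.** Call $y\in\{1/q,2/q,\dots,1\}$ *regular* for $s$ if, for every $k\le M$, the $b$-adic interval $[s_-,s_+)$ of length $h_k$ containing $s$ satisfies
$$\psi_{s_+}(y)-\psi_{s_-}(y)\le4h_k.$$
For fixed $y$, the maximal violating intervals are disjoint and their increments sum to at most $1$. Their total length is therefore at most $1/4$. By Markov's inequality, the set $\mathcal G$ of levels with at least $q/2$ regular values $y$ has measure at least $1/2$.

Call $s\in\mathcal G$ *flat* if some closed strip of width $8h_M$ contains $z_s(y)$ for $M^2$ regular values $y$. In this case, let $A(s)$ consist of these $M^2$ values, and let $e(s)$ be a unit vector along the strip. Otherwise, let $A(s)$ consist of all regular values, and let $e(s)$ be a fixed unit vector. These choices can be made measurably.

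We define a set $\mathcal G_0$ of measure at least $1/4$ and a random index $k$ as follows. If the flat levels have measure at least $1/4$, they form $\mathcal G_0$, and $k$ is uniform on $\{1,\dots,M\}$. Otherwise, the remaining levels of $\mathcal G$ form $\mathcal G_0$, and $k=M$.

**Step 2: Constructing a random signed measure.** Divide $[0,1)$ into $b$ blocks of length $h_1$. Independently for each block, draw $k$ and divide the block into intervals $I=[s_-,s_+)$ of length $h_k$. For each $I$, independently draw a uniform point $s_I\in I$ and a uniform sign $\xi_I$. Retain $I$ if $s_I\in\mathcal G_0$, and put
$$\tau_I=\frac1{|A(s_I)|}\sum_{y\in A(s_I)}\big(\delta_{z_{s_+}(y)}-\delta_{z_{s_-}(y)}\big),\qquad\sigma_I=\tau_I-\tau_I*\delta_{v(e(s_I))}.$$
Let $\sigma=\sum\xi_I\sigma_I$, summed over the retained intervals. Then $|\sigma|\le4b^M$.

For $s\in[0,1)$, the translated copy contributes nothing to $\sigma_I(f>s)$, so $\sigma_I(f>s)=\mathbf 1_I(s)$. Thus $\|\sigma\|_f$ is at least the retained length. This length lies in $[0,1]$ and has mean at least $1/4$, so
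$$\mathbb P(\|\sigma\|_f\ge1/8)\ge1/8.\tag{5}$$

**Step 3: Bounding one projection.** Fix a unit vector $\theta$. Put
$$E_I(t)=\tau_I(\theta^\top x>t),\qquad D_I(t)=\sigma_I(\theta^\top x>t),\qquad h=|I|,\qquad\alpha=|\theta^\top e(s_I)|.$$
By regularity, $\|D_I\|_1\le8h$. Also, $|E_I(t)|$ is at most the fraction of $y\in A(s_I)$ with $|\theta^\top z_{s_I}(y)-t|\le4h$. There are four cases.

(a) *The level $s_I$ is not flat.* Then $h=h_M$, so $|E_I|\le M^2/(q/2)$ and $\|D_I\|_\infty\le4/M^2$.

(b) *It is flat and $\alpha>bh/M=32qh$.* Two chosen points differ by at most $8h_M$ across the strip, and hence by at least $1/(2q)$ along it. Their projections differ by at least $\alpha/(2q)-8h_M>8h$. Thus $\|D_I\|_\infty\le2/M^2$.

(c) *It is flat and $\alpha\le h/M$.* The function $E_I$ has variation at most $2$, and $D_I$ is the difference between $E_I$ and its translate by at most $T\alpha$. Thus $\|D_I\|_1\le2Th/M$.

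(d) *It is flat and $h/M<\alpha\le bh/M$.* For a given level, this holds for at most one of the $M$ equally likely values of $k$. Since $s_I$ is uniform in $I$, the expected total length of these intervals is at most $1/M$.

All $D_I$ vanish outside a fixed interval. Averaging over the signs and using the Cauchy–Schwarz inequality, we see that cases (a) and (b) contribute at most
$$C\Big(\sum\|D_I\|_\infty\|D_I\|_1\Big)^{1/2}\tag{6}$$
to the expected value of $\|\sigma\|_\theta$. This is at most $C/M$. By the triangle inequality, cases (c) and (d) contribute at most $(2T+8)/M$. Hence $\mathbb E\|\sigma\|_\theta\le C/M$.

**Step 4: Union bound over $\theta$.** Each block can change $\|\sigma\|_\theta$ by at most $16/b$. McDiarmid's inequality gives
$$\mathbb P\big(\|\sigma\|_\theta>(C+1)/M\big)\le e^{-M^3/4}.$$
The map $\theta\mapsto\|\sigma\|_\theta$ is $Cb^M$-Lipschitz, so it suffices to control $CMb^M=e^{O(M\log M)}$ directions. Together with (5), this shows that for large $M$ some realization satisfies
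$$\|\sigma\|_f\ge1/8,\qquad\|\sigma\|_{\rm ms}\le C/M,\qquad|\sigma|\le4b^M.$$
Take the largest $M$ with $4Mb^M\le1/\varepsilon$. Then $M\asymp L/\log L$, and Lemma 1 gives $\omega_1(\varepsilon)\ge cM\varepsilon$. $\square$

**Proof of Theorem 1.** Pushing both sides of (2) forward by $g$ gives (iii) $\Rightarrow$ (i). Statement (i) gives $r_p(\varepsilon)\le\varepsilon$, and hence (ii). Theorem 2 and Proposition 1 give (ii) $\Rightarrow$ (iii). $\square$

**Proof of Corollary 1.** For both stated forms, each $\gamma^\top\Phi$ is a Lipschitz function of one linear index, uniformly over unit vectors $\gamma$. This proves sufficiency.

Conversely, point masses show that $\Phi$ is Lipschitz, and Theorem 2 shows that every $\gamma^\top\Phi$ is single-index. Suppose that one coordinate $g(\beta^\top x)$ is not affine and another coordinate $k(\alpha^\top x)$ is not a function of $\beta^\top x$. Then $\alpha,\beta$ are linearly independent, and $g(s)+k(t)$ is single-index on $\mathbb R^2$. So $ag'(s)+bk'(t)=0$ almost everywhere for some $(a,b)\ne0$. If $a=0$, then $k$ is constant. If $a\neq0$, then $g$ is affine. Both are contradictions. $\square$

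## Appendix C. Proofs of Section 4

Let $k_{a,b}$ be the signed measure with density $\mathbf 1\{a\le|y|\le b\}/(\pi y)$. The next lemma rests on the classical formula for the truncated Hilbert kernel that underlies Cotlar's inequality.

**Lemma 5.** *Let $\tau$ be an injective affine image of a product of an even number $j$ of measures $k_{a,b}$. Let $O$ be the image of the part of the support in one orthant. Let $u>0$ and a vector $v$ satisfy the following conditions:*

- *$x$ and $x+uv$ lie in $B_R$ and $f(x+uv)=f(x)+u$, for all $x$ in the support of $\tau$;*
- *the values of $f$ on $O$ are at distance at least $u$ from its values on the rest of the support;*
- *$|\tau|\le u/\varepsilon$.*

*Then $\omega_1(\varepsilon)\ge\varepsilon|\tau(O)|/\max\{2,2^j|v|\}$.*

*Proof.* The Fourier transform of $k_{a,b}$ is
$$i\operatorname{sgn}(r)\big(\Lambda(ar)-\Lambda(br)\big),\qquad\Lambda(r)=\frac2\pi\int_{|r|}^\infty\frac{\sin s}s\,ds.$$
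Here $\Lambda$ is the transform of the probability density $(\pi^2y)^{-1}\log|(1+y)/(1-y)|$. To check this, differentiate in $r$ and note that the logarithm is $\pi$ times the Hilbert transform of $\mathbf 1_{[-1,1]}$.

The transform of a projection of $\tau$ is a product of $j$ dilates of such functions, up to a translation. Since $j$ is even, the factors $\operatorname{sgn}(r)$ cancel. Up to sign, the projection is therefore a convolution of $j$ differences of probability measures, and has total variation at most $2^j$.

Put $\sigma=u^{-1}\tau*(\delta_{uv}-\delta_0)$. Then $\|\sigma\|_{\rm ms}\le2^j|v|$ and $|\sigma|\le2/\varepsilon$. Moreover, $\sigma(f>t)=u^{-1}\tau(t-u<f\le t)$. Since $\tau$ has one sign on $O$, the separation condition gives $\|\sigma\|_f\ge|\tau(O)|$. Apply Lemma 1. $\square$

### C.1 Proof of Theorem 3

After restriction to a plane and rescaling, $f(y,t)=t-\psi(y)$, where $\psi$ is 1-Lipschitz and not affine on $[0,1]$. For an interval $J$, let $\operatorname{dev}(J)$ be the uniform distance on $J$ from $\psi$ to the affine functions. By Proposition 1, it suffices to bound $\omega_1$ from below.

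**Step 1: Reducing to a nearly polygonal graph.** Let $h=1/\lceil\varepsilon^{-1/2}\rceil$. Choose a maximal set of points on the graph of $\psi$ whose abscissae are $\sqrt h$-separated and no three of which lie in a strip of width $h$. Let $q\le1+h^{-1/2}$ be its size and $\mu$ the uniform distribution on it. With independent signs, put
$$\sigma=\sum_{0\le j<1/h}\xi_j\,\mu*\big(\delta_{(0,(j+1)h)}-\delta_{(0,jh)}\big).$$
Then $\|\sigma\|_f=1$ and $|\sigma|\le2/h$.

In any direction, the tail function of each summand has $L^1$ norm at most $h$ and supremum at most $2/q$. As in (6), $\mathbb E\|\sigma\|_\theta\le C/\sqrt q$. By McDiarmid's inequality, an excess of $h^{1/4}$ has probability at most $\exp(-h^{-1/2}/2)$. A net of $Ch^{-2}$ directions then gives a realization with $\|\sigma\|_{\rm ms}\le C/\sqrt q$. Lemma 1 yields $\omega_1(\varepsilon)\ge c\varepsilon\sqrt q$, so we may assume $q\le L^4$.

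By maximality, each point of the graph either has abscissa within $\sqrt h$ of a chosen point, or forms a triangle of area $O(h)$ with two chosen points. So the graph is covered by bands of vertical half-width $C\sqrt h$ around the lines joining chosen points.

Cut $[0,1]$ at the points, at most $q^4\le L^{16}$ in number, where two bands begin or cease to overlap. Between consecutive cuts, the connected graph stays in one cluster of overlapping bands, so there $\operatorname{dev}\le Cq^2\sqrt h\le\varepsilon^{1/5}$. Thus
$$\text{every interval with }\operatorname{dev}>\varepsilon^{1/5}\text{ has a cut in its interior.}\tag{7}$$

**Step 2: Isolating a corner.** Define $P$ by $\log P=c_0L/\log L$, where $c_0$ is small. Let $c_1$ be a small absolute constant. We consider pairs $(J,s)$ with $\operatorname{dev}(J)\ge s$, starting from $J=[0,1]$ and $s=s_0=\operatorname{dev}([0,1])$.

Call a subinterval of $J$ *bent* if its length is at most $|J|/P^3$ and its deviation is at least $s/P^{10}$. We use two moves.

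(a) If two bent subintervals have disjoint interiors, pass to the one with fewer interior cuts, and replace $s$ by $s/P^{10}$.

If (a) does not apply, all bent subintervals lie within $2|J|/P^3$ of some $y_0\in J$. Let $J_-$ and $J_+$ be the parts of $J$ to the left and right of this neighborhood. On each of them, the second differences of $\psi$ on a grid with $O(P^3)$ points are at most $4s/P^{10}$. Summing twice shows that $\psi$ is within $u=Cs/P^4$ of an affine function $\lambda_\pm$ on $J_\pm$. Put $J'=J\cap[y_0-|J|/P,\,y_0+|J|/P]$.

(b) If $\operatorname{dev}(J')\ge c_1s$, pass to $(J',c_1s)$.

This process stops. After $i$ moves of type (a) and $j$ of type (b), the Lipschitz condition gives
$$s_0P^{-10i}c_1^j=s\le|J|\le(2/P)^j.$$
For large $P$, it follows that $j\le20i+1$ and $s\ge P^{-C(i+1)}$. For small $c_0$, we therefore have $s>\varepsilon^{1/5}$ as long as $i\le16\log_2L+1$. Each move (a) at least halves the number of interior cuts, so (7) forces $i\le16\log_2L$.

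Consider the final pair. By symmetry, assume $y_0-|J|/P\in J$, so that $J_-$ contains at least a third of $J'$. On $J'$, the function $\psi$ is within $c_1s$ of an affine function, which is within $c_1s+u$ of $\lambda_-$ on that third. For small $c_1$, it follows that $|\psi-\lambda_-|\le s/4$ on $J_-\cup J'$.

Since $\operatorname{dev}(J)\ge s$, we must have $|\psi-\lambda_-|\ge s$ somewhere in $J_+\setminus J'$. Hence $y_0+|J|/P\in J$, and the slope of $\lambda_+-\lambda_-$ has modulus at least $s/(2|J|)$. Choose $[a,a']$ among the two intervals
$$[4|J|/P^3,\ |J|/P^2]\quad\text{and}\quad[4|J|/P^2,\ |J|/P]$$
so that $y_0+[a,a']$ is at distance at least $|J|/P^2$ from the zero of $\lambda_+-\lambda_-$. With $w=s/(10P^2)$, we obtain
$$|\psi-\lambda_-|\le u\ \text{ on }y_0-[a,a'],\qquad|\psi-\lambda_-|\ge3w\ \text{ on }y_0+[a,a'].$$

**Step 3: Testing the corner.** Let $\tau$ be the image of $k_{a,a'}\otimes k_{2u,w}$ under
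$$(y,t)\mapsto\big(y_0+y,\ \lambda_-(y_0+y)+t\big).$$
On the quadrant $O=\{y<0,t>0\}$, the values of $f$ lie in $[u,w+u]$. On $\{y<0,t<0\}$ they are at most $-u$, and on $\{y>0\}$ they have modulus at least $2w$. Also, $w/u\asymp P^2$ and $|\tau|\le CL^2\le u/\varepsilon$. Lemma 5 with $v=(0,1)$ gives
$$\omega_1(\varepsilon)\ge c\,\varepsilon\log\frac{a'}a\,\log\frac w{2u}\ge c'\varepsilon\log^2P.\qquad\square$$

### C.2 Proof of Theorem 4

We use the convention $\operatorname{sgn}(0)=-1$.

**Lemma 6.** *Let $0<\varepsilon\le1/2$. Let $\mu$ be a signed measure on $[-1,1]^j$ of total mass zero, with $|\mu|\le2$ and $\|\mu\|_\theta\le\varepsilon$ for all $\theta\in[-1,1]^j$. Then*
$$\int_{-1}^1\Big|\int\prod_{l=1}^j\operatorname{sgn}(x_l-t)\,d\mu\Big|\,dt\le C_j\,\varepsilon L^{2\lfloor j/2\rfloor}.$$

*Proof.* The case $j=1$ is immediate, so let $j\ge2$. Put $w(\xi)=e^{-\varepsilon|\xi|}-e^{-|\xi|/\varepsilon}$ and
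$$s(x)=\frac2\pi\Big(\arctan\frac x\varepsilon-\arctan\varepsilon x\Big)=\frac1{\pi i}\int\frac{w(\xi)}\xi e^{i\xi x}\,d\xi.$$
We have $|s|\le1$ and $\int_{-2}^2|s-\operatorname{sgn}|\le C\varepsilon L$, so we may replace $\operatorname{sgn}$ by $s$. With $\widehat\mu(\xi)=\int e^{i\xi^\top x}d\mu$, the inner integral becomes a constant times
$$\int_{\mathbb R^j}\prod_{l}\frac{w(\xi_l)}{\xi_l}\;\widehat\mu(\xi)\,e^{-it\sum_l\xi_l}\,d\xi.$$

Split this integral according to the largest $|\xi_l|$. By symmetry, we treat $l=1$. Write $\xi=r\theta$ with $r\in\mathbb R$ and $\theta\in\{1\}\times[-1,1]^{j-1}$, and put $\theta_0=\theta_1+\dots+\theta_j$. This part equals $\int\Psi_\theta(t)\,d\theta$, where
$$\Psi_\theta(t)=\int|r|^{j-1}\prod_{l=1}^j\frac{w(r\theta_l)}{r\theta_l}\;\widehat\mu(r\theta)\,e^{-itr\theta_0}\,dr.$$
Since $0\le w(\xi)\le e^{-\varepsilon|\xi|}|\xi|/\varepsilon$, we have $|\Psi_\theta|\le C\varepsilon^{-2j}$. So the set where $\min_{0\le l\le j}|\theta_l|<\varepsilon^{2j+1}$ contributes $O(\varepsilon)$.

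For the other $\theta$, let $D_\theta(t)=\mu(\theta^\top x>t)$, whose transform is $\widehat\mu(r\theta)/(ir)$. Then
$$|\Psi_\theta(t)|=\frac{C\,|(N_\theta*D_\theta)(\theta_0t)|}{|\theta_1\cdots\theta_j|},\qquad\widehat N_\theta(r)=\operatorname{sgn}(r)^{j-1}\prod_{l=1}^jw(r\theta_l).$$
Each $w(r\theta_l)$ is the transform of a difference of two Cauchy densities. Up to a constant, $\operatorname{sgn}(r)w(r)$ is the transform of
$$\frac t{t^2+\varepsilon^2}-\frac t{t^2+\varepsilon^{-2}},$$
whose $L^1$ norm is $4L$. So $\|N_\theta\|_1\le C$ for odd $j$, and $\|N_\theta\|_1\le CL$ for even $j$. Moreover,
$$\|\Psi_\theta\|_1\le\frac{C\varepsilon\|N_\theta\|_1}{|\theta_0\theta_2\cdots\theta_j|}.$$

Since $\theta_0-\theta_2-\dots-\theta_j=1$, one of these $j$ numbers has modulus at least $1/j$. The other $j-1$ can serve as coordinates, with unit Jacobian and with moduli in $[\varepsilon^{2j+1},j]$. Integration over $\theta$ therefore costs a factor $CL^{j-1}$. $\square$

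**Proof of (i).** Fix $t$ and put $s_k=\operatorname{sgn}(\ell_k-t)$. The indicator of $\{f>t\}$ is a multilinear polynomial in $s_1,\dots,s_K$. We lower its degree to $d$, as in the polynomial proof of the Sauer–Shelah lemma (Smolensky 1997).

For any $d+1$ indices there is a nontrivial relation $\sum\lambda_k(\ell_k-t)\equiv\kappa$. After a change of sign, either $\kappa<0$, or $\kappa=0$ and some $\lambda_k>0$. In both cases the pattern $s_k=\operatorname{sgn}\lambda_k$ never occurs on these indices. Hence
$$\prod(1+s_k\operatorname{sgn}\lambda_k)\equiv0,$$
which expresses their product through monomials of lower degree.

Repeating this, and using $s_k^2=1$, gives a polynomial of degree at most $d$ whose coefficients are bounded in terms of $K$. The constant term vanishes against $F-G$. For each other monomial, with index set $I$, apply Lemma 6 to the image of $F-G$ under $x\mapsto(\ell_k(x)/S)_{k\in I}$, with $K\varepsilon/R$ in place of $\varepsilon$. Integration over $|t|\le S$ proves (i). $\square$

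**Proof of (ii).** We first check (4). For $s>f(x)$, move in the direction of steepest ascent of an active $\ell_k$. For $s<f(x)$, use the bound of Hoffman (1952): the distance to a nonempty polyhedron with normals $a_k$ is at most a constant, depending only on the $a_k$, times the largest constraint violation. Hence $r_p\asymp\omega_p$. The upper bounds follow from (i) and $\omega_p^p\le(2S)^{p-1}\omega_1$.

For the lower bound, restrict $f$ to the span of the $a_k$, so that $n=d$. Each nonempty polyhedron $\{f\le t\}$ then has a vertex $x_t$. For two distinct levels $t,t'$, these vertices have the same active set $J$. So $v=(x_{t'}-x_t)/(t'-t)$ satisfies $a_k^\top v=1$ for all $k\in J$. After translation, we may assume that near the origin
$$f(x)=\max_{k\in J}a_k^\top x,\qquad f(x+uv)=f(x)+u.$$

The cone $\{x:a_k^\top x\le0,\ k\in J\}$ is pointed and contains $-v$ in its interior. Choose faces $\{0\}=C_0\subset C_1\subset\dots\subset C_{d-1}$ with $\dim C_l=l$, and choose $e_l$ in the relative interior of $C_l$. Put
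$$e_d=v,\qquad j=2\lfloor d/2\rfloor,\qquad\zeta=\varepsilon^{1/(2d+1)}.$$
Let $\tau$ be the image of $\bigotimes_{l=1}^jk_{\zeta^{2l},\zeta^{2l-1}}$ under $y\mapsto x=\sum y_le_l$. When $d$ is odd, we set $y_d=0$.

If $y_1,\dots,y_{d-1}$ are positive, then $f(x)=y_d$. Otherwise, let $l<d$ be the first index with $y_l<0$. Some $a_k$ with $k\in J$ vanishes on $C_{l-1}$ and is negative at $e_l$. Since $|y_{l'}|\le\zeta|y_l|$ for $l'>l$, we get
$$f(x)\ge a_k^\top x\ge c|y_l|\ge c\zeta^{2d-2}.$$
Lemma 5 therefore applies to the positive orthant with $u=\zeta^{2d}$. It gives $\omega_1(\varepsilon)\ge c\varepsilon\log^j(1/\zeta)$. $\square$

### C.3 Proof of Theorem 5

In suitable affine coordinates, and up to an additive constant, $f$ depends only on $x\in\mathbb R^d$ and has one of two forms:
$$\text{(E)}\quad f(x)=|x|^2,\qquad\qquad\text{(P)}\quad f(x)=x_1+|y|^2,\ \ x=(x_1,y).$$
Put $\gamma=(d-1)/2=p_*-1$.

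**Step 1: Upper bound.** Let $Z=|x|$ in case (E) and $Z=e^f$ in case (P). The rule $Z$ is an injective function of $f$, so it has the same matching radius. It also satisfies (4). It therefore suffices to bound $W_p(Z_\#F,Z_\#G)$ when $\sigma=F-G$ satisfies $\|\sigma\|_{\rm ms}\le C\varepsilon$.

Put $\Delta(u)=e^u\sigma(Z>e^u)$. We claim that
$$\Big\|\int\Delta(\cdot+v)\,\eta(dv)\Big\|_1\le C\varepsilon\tag{8}$$
for the following finite measures $\eta$.

In case (E), let $\theta$ be uniform on the sphere. Then
$$\mathbb E\big[e^u\sigma(|\theta^\top x|>e^u)\big]=\mathbb E\big[|\theta_1|\,\Delta(u-\log|\theta_1|)\big].$$
The left side has $L^1$ norm at most $\|\sigma\|_{\rm ms}$. So (8) holds with
$$\widehat\eta(s)=\mathbb E|\theta_1|^{1-is}=C\,\frac{\Gamma(1-is/2)}{\Gamma(1+\gamma-is/2)}.$$

In case (P), consider the affine functions $\ell_z(x)=f(x)-|y-z|^2$ for $z\in\mathbb R^{d-1}$. They satisfy
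$$\int e^u\sigma(\ell_z>u)\,dz=C\int_0^\infty\Delta(u+v)\,v^{\gamma-1}e^{-v}\,dv.$$
The left side has $L^1$ norm at most $C\varepsilon\int(1+|z|)e^{C|z|-|z|^2}dz$. So (8) holds with $\widehat\eta(s)=C(1-is)^{-\gamma}$.

In both cases, using Stirling's formula for the first,
$$|1/\widehat\eta(s)|\le C(1+|s|)^\gamma,\qquad|(1/\widehat\eta)'(s)|\le C(1+|s|)^{\gamma-1}.$$
Let $\varphi$ be a smooth probability density supported in $[0,1]$, and let $\varphi_h=\varphi(\cdot/h)/h$ for $h\le1$. Split $m=\widehat{\varphi_h}/\widehat\eta$ into smooth dyadic pieces $m_l$, $l\ge0$. The Carlson–Beurling inequality $\|\check m_l\|_1^2\le C\|m_l\|_2\|m_l'\|_2$ gives
$$\|\check m\|_1\le C\sum_{l\ge0}2^{l\gamma}(1+2^lh)^{-\gamma-1}\le Ch^{-\gamma}.$$
Since $\varphi_h=\eta*\check m$, inequality (8) implies
$$\Big\|\int\Delta(\cdot+v)\varphi_h(v)\,dv\Big\|_1\le C\varepsilon h^{-\gamma}.\tag{9}$$

Let $Z_1\sim Z_\#F$ and $Z_2\sim Z_\#G$ be comonotonic. Both are bounded by a constant $B$. We have
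$$e^u\,\mathbb P(Z_2\le e^u<e^{-h}Z_1)=e^u\big(\mathbb P(Z_1>e^{u+h})-\mathbb P(Z_2>e^u)\big)_+.$$
Whenever this is positive, it is at most $\Delta(u+v)$ for every $v\in[0,h]$. Integrating over $u$ and using (9) gives $\mathbb E(e^{-h}Z_1-Z_2)_+\le C\varepsilon h^{-\gamma}$. By symmetry and Markov's inequality,
$$\mathbb P(|Z_1-Z_2|>2Bh)\le\min\{1,\ C\varepsilon h^{-p_*}\}.$$
Integration against $h^{p-1}dh$ over $(0,1]$ proves the upper bounds for finite $p$. The bound for $p=\infty$ is trivial.

**Step 2: Lower bound.** For $p>1$, Theorem 2 gives $\omega_p(\varepsilon)\ge c\varepsilon^{1/p}$. It remains to prove $\omega_p(\varepsilon)\ge c\varepsilon^{1/p_*}$ for all $p$.

Take a ball $B'$ on which $\partial_1f\ge1$, and a nonzero smooth function $\chi\ge0$ supported in $B'$. Let $\sigma$ have density $\partial_1(h\chi\sin(f/h))$, which is bounded uniformly in $h\le1$. By the divergence theorem,
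$$|\sigma(\theta^\top x>t)|=h|\theta_1|\,\Big|\int_{\theta^\top x=t}\chi\sin(f/h)\Big|.$$
On this hyperplane, $f$ is a quadratic polynomial $Q$ whose Hessian determinant is at least $\theta_1^2$. For $\theta_1\neq0$, the Fresnel formula gives
$$\Big|\int\chi e^{iQ/h}\Big|\le Ch^\gamma|\det Q''|^{-1/2}\|\widehat\chi\|_1,$$
where $\widehat\chi$ is the transform of the restriction of $\chi$, whose $L^1$ norm is bounded uniformly over hyperplanes. So $|\sigma(\theta^\top x>t)|\le Ch^{p_*}$ for all unit $\theta$ and all $t$.

Let $G$ be uniform on the ball concentric with $B'$ and of twice the radius. Let $F=G+c\sigma$, with $c$ so small that $F\ge G/2$. Lemma 2 gives $W_\infty^{\rm ms}(F,G)\le Ch^{p_*}$. On the other hand, testing with the 1-Lipschitz function $t\mapsto h\cos(t/h)$ gives, for small $h$,
$$W_p(f_\#F,f_\#G)\ge W_1(f_\#F,f_\#G)\ge ch\int\chi\,\partial_1f\,\sin^2(f/h)\,dx\ge c'h.$$
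Take $h=(\varepsilon/C)^{1/p_*}$ and apply Proposition 1. $\square$
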